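# Stochastic three-term conjugate gradient: acceleration by mini-batch noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mini-batch gradients are normally regarded as a cheap substitute for exact ones. This paper shows that they can be polynomially better for the tensor stochastic three-term conjugate gradient (TSTCG) algorithm, even when only iterations are counted. With exact gradients, TSTCG needs $\Omega(\kappa\log(1/\epsilon))$ iterations from the worst starting point on every quadratic with large condition number $\kappa$, whatever its parameters. With mini-batches of a suitable size, it needs only $O(\kappa^{2/3}\log(1/\epsilon))$ iterations on a class of high-dimensional least-squares problems. This bound holds with high probability from every starting point. The gain arises because noise enters the conjugate parameter and creates momentum. The proof controls the resulting nonlinear iteration globally, without restarts, line searches, or variance reduction.

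**Keywords:** three-term conjugate gradient; sufficient descent; batch size; acceleration; least squares

## 1. Introduction

Training a model on a stream of data is a stochastic optimization problem,
$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_a[f(x;a)].\tag{1.1}$$
The standard method is stochastic gradient descent (SGD), $x_{k+1}=x_k-\alpha g_k$, where $g_k$ averages $B$ sample gradients. On least-squares problems, the iteration count of SGD falls as $B$ grows and then saturates at its full-batch value [1]. Heavy-ball momentum behaves similarly: a large enough batch recovers the deterministic count of order $\sqrt\kappa$ [2–4]. Empirical models of large-batch training have the same monotone form [5].

Stochastic conjugate gradient (CG) methods are usually designed on the same premise, and they suppress the noise by variance reduction [6, 7]. Wang and Ye [8] instead use the Fletcher–Reeves parameter with plain mini-batches and a fixed step size. Their accelerated bound concerns exact gradients and contains a trajectory-dependent factor.

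Three-term methods, such as that of Zhang, Zhou, and Li [9], enforce the sufficient descent identity
$$g_k^\top d_k=-\|g_k\|^2\tag{1.2}$$
without a line search. Liu, Yuan, and Tang [10] built TSTCG on this identity, with mini-batches, a fixed step size, a modified secant vector, and a three-parameter denominator. They report faster convergence than SGD. However, the contraction factor in their analysis is $1-O(1/\kappa)$, and noise appears there only as an error term.

This paper asks whether TSTCG is at its best when the gradients are exact. It is not. The contributions are as follows:

- With exact gradients, no parameter choice improves on the worst-case rate of gradient descent (Theorem 1).
- On Gaussian least squares with large effective rank $r$, a batch of size $B$ gives the iteration count $O(\sqrt{\kappa B/r}\,\log(1/\epsilon))$ over an explicit range of $B$ (Theorem 2). Within this range, the count falls as the batch shrinks. The factor $\sqrt{\kappa B/r}$ is sharp for the parameters used.
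- For slowly decaying power-law spectra, the count is $O(\kappa^{2/3}\log(1/\epsilon))$, with $O(n\log(1/\epsilon))$ samples in total (Corollary 1).

To our knowledge, this is the first proof that mini-batch sampling makes a CG method polynomially faster, in iterations, than its optimally tuned exact-gradient version. Randomness is known to help in other ways: random delays act like momentum [11], and suitably designed random step sizes accelerate gradient descent [12]. Here the randomness is the ordinary sampling error. We do not claim that TSTCG beats tuned heavy-ball momentum.

Section 2 presents the algorithm and the mechanism. Section 3 contains the convergence analysis. Section 4 treats a test model, and Section 5 concludes.

## 2. The algorithmic framework

Put $y_k=g_{k+1}-g_k$. The compensator, modified secant vector, and denominator of [10], with indices shifted by one, are
$$H_k=f(x_k)-f(x_{k+1})+\alpha(g_k+g_{k+1})^\top d_k,\qquad Y_k=y_k+\frac{H_k}{\alpha\|d_k\|^2}d_k,$$
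$$D_k=\gamma_1\|Y_k\|\|d_k\|+\gamma_2\|Y_k\|\|g_{k+1}\|+\gamma_3\|g_k\|^2 .$$
The search direction is
$$d_{k+1}=-g_{k+1}+\frac{(Y_k^\top g_{k+1})d_k-(d_k^\top g_{k+1})Y_k}{D_k}.\tag{2.1}$$

**Algorithm 1** TSTCG

**Input:** $x_0$, step size $\alpha$, constants $(\gamma_1,\gamma_2,\gamma_3)\in(0,1)^3$, and batch size $B$.

1. Compute a mini-batch gradient $g_0$ at $x_0$ and set $d_0=-g_0$.
2. For $k=0,1,\dots$, while $g_k\ne0$:
   - set $x_{k+1}=x_k+\alpha d_k$;
   - compute $g_{k+1}$ at $x_{k+1}$ from $B$ fresh samples;
   - compute $d_{k+1}$ by (2.1).

There are two differences from [10]. The batch size is a free parameter, and the first gradient is sampled like all the others.

Since $Y_k-y_k$ is parallel to $d_k$, it cancels from the numerator of (2.1):
$$d_{k+1}=-g_{k+1}+b_kd_k+p_ky_k,\qquad b_k=\frac{y_k^\top g_{k+1}}{D_k},\quad p_k=-\frac{d_k^\top g_{k+1}}{D_k}.\tag{2.2}$$
The vector $b_kd_k+p_ky_k$ is orthogonal to $g_{k+1}$. This gives (1.2) and
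$$\|d_{k+1}\|^2=\|g_{k+1}\|^2+\|b_kd_k+p_ky_k\|^2.\tag{2.3}$$

The following heuristic motivates the parameters and is not used in the proofs. In high dimension, successive gradient errors are almost orthogonal. Suppose that the true gradient accounts for a small fraction $\rho$ of $\|g_k\|^2$, and that $D_k\approx(1+\delta)\|g_k\|^2$. Then $b_k\approx1-\rho-\delta$, so noise produces momentum close to one. With exact gradients and small steps, $b_k$ is close to zero.

Two effects limit the gain. Let $A$ be the Hessian, let $\alpha\asymp1/\|A\|$, and put $\theta=\alpha\operatorname{tr}A/B$.

- The effective step $\alpha/\delta$ must respect the stability threshold of SGD. This requires $\theta\lesssim\delta$.
- The term $p_ky_k$ adds about $p_k$ to the momentum of the stiffest modes. Along the slowest mode, $p_k\approx\rho/\delta\approx1/(\kappa\theta\delta)$. Keeping this below $\delta$ requires $\kappa\theta\delta^2\gtrsim1$.

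The constraints meet at $\delta\asymp\kappa^{-1/3}$, which gives $\kappa\delta\asymp\kappa^{2/3}$ iterations. Away from the slowest mode, stiff modes can have momentum above one and grow. Their growth increases $\rho$ and restores the damping, much as in self-stabilization at the edge of stability [13]. Controlling this feedback is the main task of the proof.

## 3. Convergence

**Assumption 1.** *The samples $a\sim\mathcal N(0,A)$ are independent, $A$ is positive definite, and $f(x;a)=\frac12(a^\top(x-x^*))^2$.*

We translate so that $x^*=0$, and we take $x_0\ne0$. Thus $f(x)=\frac12x^\top Ax$. Let $\mu$ and $L$ be the extreme eigenvalues of $A$, and put
$$\kappa=\frac L\mu,\qquad r=\frac{\operatorname{tr}A}{L},\qquad \bar h=\Big(\frac{\operatorname{tr}A^3}{\operatorname{tr}A}\Big)^{1/2}\in[\mu,L].$$

### 3.1. Exact gradients

**Theorem 1.** *Suppose that Assumption 1 holds and that Algorithm 1 is run with $g_k=\nabla f(x_k)$.*

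*(i) For all $\alpha,\gamma_1,\gamma_2,\gamma_3>0$, there is an $x_0$ such that $f(x_k)\ge\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}f(x_0)$ for all $k$.*

*(ii) If $\alpha\le1/(4L)$ and $\gamma_3\ge1/2$, then for every $x_0$, the inequality $f(x_k)\le f(x_0)/4$ requires*
$$k\ge \frac{Lf(x_0)}{2\|\nabla f(x_0)\|^2}.$$

*Proof.* (i) Let $x_0$ be an eigenvector with eigenvalue $h$. All iterates and directions stay on its line, so (1.2) forces $d_k=-g_k$. Hence $x_k=(1-\alpha h)^kx_0$. One of $h=\mu$ and $h=L$ gives $|1-\alpha h|\ge(\kappa-1)/(\kappa+1)$.

(ii) We show by induction that $\|d_k\|^2\le2\|g_k\|^2$. The matrix $d_ky_k^\top-y_kd_k^\top$ has norm at most
$$\|d_k\|\|y_k\|\le\alpha L\|d_k\|^2\le\tfrac12\|g_k\|^2\le D_k,$$
so (2.3) gives the induction step.

By smoothness and (1.2), $f(x_k)-f(x_{k+1})\ge\frac38\alpha\|d_k\|^2$. Summing and applying Cauchy–Schwarz gives $\|x_k-x_0\|^2\le2kf(x_0)/(3L)$. If $f(x_k)\le f(x_0)/4$, convexity gives $\frac34f(x_0)\le\|\nabla f(x_0)\|\|x_k-x_0\|$. These two bounds imply the claim. □

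### 3.2. Parameters and noise

In the next assumption, $s$ is a small absolute constant fixed by the proofs, and $C_0$ is a large absolute constant chosen after $s$. The horizon is $K\ge1$, and the failure probability is $\zeta\in(0,1)$.

**Assumption 2.** *The number $\delta$ satisfies*
$$\Big(\frac{\bar h}{sL}\Big)^{1/3}\le\delta\le s^2,\qquad r\ge C_0\,\delta^{-8}\log\frac{2K}\zeta,$$
*and the parameters are*
$$\alpha=s^2/L,\qquad(\gamma_1,\gamma_2,\gamma_3)=(\delta^2,\,2\delta,\,1-\delta),\qquad B=\lceil r\kappa\delta^2\rceil .$$

Both assumptions hold for the rest of this section. In the proofs, $C$ and $O(\cdot)$ denote absolute constants **independent of $s$**. We take $s$ small enough to meet finitely many conditions involving these constants.

Replacing $(A,\alpha)$ by $(\alpha A,1)$ leaves the iterates unchanged. After this normalization,
$$\|A\|=s^2,\qquad\mu\le\bar h\le\eta:=s^3\delta^3,\qquad\frac{\mu}{2\delta^2}\le\theta:=\frac{\operatorname{tr}A}{B}\le\frac\mu{\delta^2}\le s^3\delta.\tag{3.1}$$
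Here we used $\kappa\delta^2\ge1$, which also gives $B\ge r$. Define
$$m_k=Ax_k,\quad e_k=g_k-m_k,\quad F_k=x_k^\top Ax_k,\quad\sigma_k^2=\theta F_k,\quad G_k=\|m_k\|^2+\sigma_k^2 .$$
Then (2.2) becomes
$$d_{k+1}=b_kd_k-m_k-(1-p_k)Ad_k+\nu_k,\qquad\nu_k=-(1-p_k)e_{k+1}-p_ke_k.\tag{3.2}$$
We split $d_k=u_k+w_k$, where the accumulated noise is defined by
$$w_0=-e_0,\qquad w_{k+1}=b_kw_k+\nu_k .$$

**Lemma 1.** *With probability at least $1-\zeta$, for all $k\le K+1$,*
$$\big|\|e_k\|-\sigma_k\big|\le\eta\delta\sigma_k,\qquad\|Ae_k\|\le3\eta\sigma_k,\qquad|v^\top e_k|\le\eta\delta\sigma_k\|v\|.$$
*Here $v$ ranges over $x_0$, $m_k$, and, when $k\ge1$, also $d_{k-1}$, $g_{k-1}$, and $A^2w_{k-1}$.*

*Proof.* Condition on the earlier batches, which determine $x_k$ and the listed vectors. The case $x_k=0$ is trivial. Otherwise, put $q=A^{1/2}x_k/\sqrt{F_k}$ and split each whitened sample along $q$ and $q^\perp$. In distribution,
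$$\frac{e_k}{\sigma_k}=\frac{A^{1/2}}{\sqrt{\operatorname{tr}A}}\Big(\sqrt{\chi/B}\,z+tq\Big),\qquad t=\frac{\chi-B}{\sqrt B}-\sqrt{\chi/B}\,q^\top z,$$
where $\chi\sim\chi_B^2$ and $z\sim\mathcal N(0,I)$ are independent.

For a fixed matrix $M$, Gaussian concentration [14, Theorem 6.3.2] states that $\big|\|Mz\|-\|M\|_F\big|\le C\|M\|\sqrt\ell$ with probability at least $1-2e^{-\ell}$. Apply this to $A^{1/2}$, $A^{3/2}$, and each $v^\top A^{1/2}$, and also to $\sqrt\chi$, with $\ell=C\log(2K/\zeta)$.

We obtain $t=O(\sqrt\ell)$ and $\chi/B=1+O(\sqrt{\ell/r})$. Therefore $\|e_k\|/\sigma_k-1$ and $v^\top e_k/(\sigma_k\|v\|)$ are $O(\sqrt{\ell/r})$, and $\|Ae_k\|/\sigma_k\le2\bar h+O(\sqrt{\ell/r})$. For large $C_0$, these errors are at most $\eta\delta=s^3\delta^4$. A union bound finishes the proof. □

From now on we work on this event, and the argument is deterministic.

### 3.3. Stability

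We drop the index $k$ and use a prime for $k+1$. A subscript $i$ denotes a coordinate in an eigenbasis of $A$, with eigenvalue $h_i$. Define
$$\rho=\frac{\|m\|^2}G,\qquad\tau=\frac{d^\top Ad}G,\qquad\pi=-\frac{m'^\top d}G,\qquad\lambda=\frac GF,\qquad\psi=\rho+\tau+\delta .$$
Thus $\rho$ is the signal fraction of the gradient, and $\pi$ measures the true descent. Directly from the definitions,
$$\frac{F'}F=1-\lambda(2\pi+\tau),\qquad\theta\le\lambda=\theta+\rho\lambda\le2s^2(\rho+\delta).\tag{3.3}$$

Our Lyapunov function is built from
$$W(v,\xi)=2v^2-\operatorname{median}\{-v^2,\,v\xi,\,v^2\}\in[v^2,3v^2].$$
For $0\le t\le1$ and $0\le\omega\le\frac12$, this function satisfies
$$\begin{aligned}W(tv,\xi)&\le tW(v,\xi),\\ W(v+\Delta,\xi)&\le W(v,\xi)+6|\Delta|(|v|+|\Delta|),\\ W(v,\xi+\omega v)&\le W(v,\xi)-\omega v^2+2\omega|v\xi|.\end{aligned}\tag{3.4}$$
For the first inequality, we may assume $v>0$ by symmetry, and then $W/v=\operatorname{median}\{v,2v-\xi,3v\}$ increases with $v$. The second follows from $|\partial_vW|\le6|v|$. For the third, the change in $W$ is never positive, and it equals $-\omega v^2$ when $|\xi|\le|v|/2$.

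Put
$$U=\frac1G\sum_i\sqrt{h_i}\,W(d_i,\sqrt{h_i}\,x_i),\qquad V=|1-\pi|+2U+\frac{s\delta\|d\|^2}G .$$

**Lemma 2.** *We have $V_k\le130$ for $k\le K+1$. For each $k\le K$, there is a number $\phi=\rho+O(\delta)$ in $[\max\{\rho,\delta\},1]$ such that*
$$\tau=O(s),\qquad\frac{G'}G-1,\ \ \frac{F'}F-1,\ \ \rho'-\rho,\ \ \tau'-\tau=O(s\psi),\tag{3.5}$$
$$b=1-\phi+O(s\psi),\qquad p=\pi+O(\psi),\tag{3.6}$$
$$\pi'=(1-\phi)\pi+\rho-\tau+O(s\psi),\tag{3.7}$$
$$U'\le(1-\phi)U-\tau+8\sqrt{\rho\tau}+O(s\psi).\tag{3.8}$$

*Proof.* Lemma 1 gives $\|g_k\|^2=(1+O(\eta\delta))G_k$. Since $d_0=-g_0$, it follows that $V_0\le4$. We assume $V\le130$ and prove (3.5)–(3.8) together with $V'\le130$.

*Step 1: slowly varying quantities.* The hypothesis gives $\pi=O(1)$, $\tau\le sU=O(s)$, and $\|d\|^2\le CG/(s\delta)$. Also,
$$|m^\top Ad|\le s\sqrt{\rho\tau}\,G,\qquad\|Ad\|^2\le s^2\tau G.$$
With (3.3), this proves all of (3.5) except the claim about $\tau'$. Since $m'=m+Ad$, Lemma 1 now gives
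$$e'^\top d,\quad e'^\top g,\quad e'^\top m',\quad e^\top m'=O(s^2\delta^2G).\tag{3.9}$$

*Step 2: the coefficients.* By (3.9),
$$y^\top g'=(1-\rho+O(s\psi))G,\qquad-d^\top g'=(\pi+O(s\psi))G.$$
By (1.2) and (3.3), $H=O(G)$. Since $\|d\|\ge\|g\|$, we get $\|Y\|=O(\sqrt G)$, and hence $D\le(1+C\delta)G$.

For the lower bound, (3.9) gives
$$\|Y\|\|e'\|\ge e'^\top Y=\|e'\|^2+O(s^2\delta^2G)=(1-\rho+O(s\psi))G.$$
Moreover, $\|g'\|\ge(1-O(\eta\delta))\|e'\|$. Since $\delta\rho\le s\psi$, we obtain
$$D/G\ge1-\delta+2\delta(1-\rho)-Cs\psi\ge1+\delta-Cs\psi .$$
Put $\tilde\delta=\max\{\delta,1-G/D\}$. Then $\delta\le\tilde\delta\le C\delta$ and $G/D=1-\tilde\delta+O(s\psi)$. So (3.6) holds with $\phi=1-(1-\rho)(1-\tilde\delta)$.

In particular, $p=O(1)$, and Lemma 1 gives
$$\|\nu\|\le C\sqrt G,\qquad\|A\nu\|\le C\eta\sqrt G,\qquad\nu^\top A\nu\le C\eta G.\tag{3.10}$$

*Step 3: the recursions for $\tau$ and $\pi$.* By (3.2) and (3.10), $\|A^{1/2}(d'-bd)\|\le Cs\sqrt{\psi G}$. Hence $\tau'=b^2\tau+O(s\psi)=\tau+O(s\psi)$.

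By (3.9), $m'^\top y=O(s\psi G)$. Taking the inner product of (2.2) with $-m'$ gives
$$-m'^\top d'=(\rho+b\pi+O(s\psi))G.$$
The left side equals $(\pi'+\tau')G'$, which proves (3.7).

*Step 4: the recursion for $U$.* Fix $i$, and write $\omega=\sqrt{h_i}\le s$, $v=d_i$, and $\xi=\omega x_i$. By (3.2),
$$\xi'=\xi+\omega v,\qquad v'=(1-\phi)v+\Delta,\qquad|\Delta|\le\omega|\xi|+C(s\psi+\omega^2)|v|+|\nu_i|.$$
The inequalities (3.4) give
$$W(v',\xi')\le(1-\phi)\big(W(v,\xi)-\omega v^2\big)+2\omega|v\xi|+6|\Delta||v|+6\Delta^2 .$$
Multiply by $\omega/G$ and sum over $i$. The terms in $|v\xi|$ contribute at most $8\sqrt{\rho\tau}$, by Cauchy–Schwarz. The noise term satisfies
$$\sum_i\omega|\nu_i||v|\le\|A^{1/2}\nu\|\|d\|\le Cs\delta G.$$
Also, $\sum_i\omega(s\psi+\omega^2)v^2$ and $\sum_i\omega\Delta^2$ are $O(s\psi G)$. Since $\phi\tau=O(s\psi)$, (3.8) follows.

*Step 5: closing the induction.* Since $d^\top y=O(G)$, (2.3) gives $\|d'\|^2\le b^2\|d\|^2+CG$. By (3.7),
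$$|1-\pi'|\le(1-\phi)|1-\pi|+\phi+\tau+Cs\psi .$$
Combining these with (3.8),
$$V'\le(1-\phi)V+\phi-\tau+16\sqrt{\rho\tau}+Cs\psi .$$
Now $16\sqrt{\rho\tau}\le\tau/2+128\phi$. Since $\psi\le\tau+2\phi$, we also have $Cs\psi\le\tau/2+\phi$ for small $s$. Thus $V'\le(1-\phi)V+130\phi\le130$. □

By (3.6), $\phi$ acts as the damping of the momentum. The next lemma shows that it dominates the errors $O(s\psi)$ over every time interval.

**Lemma 3.** *Let $c>0$. If $Z_k\ge0$, $Z_0=O(c)$, and $Z'\le(1-\phi+Cs\psi)Z+Cc\phi$ at every step, then $Z_k=O(c)$.*

*Proof.* Summing (3.7) over any interval gives $\sum\psi\le C+C\sum\phi$. The product of the multipliers over that interval is therefore at most $C\exp(-\frac12\sum\phi)$. Unroll the recursion. Since $\phi_j\le3(1-e^{-\phi_j/2})$, telescoping gives
$$\sum_{j<k}\phi_j\exp\Big(-\frac12\sum_{j<l<k}\phi_l\Big)\le3.\qquad\square$$

We now remove the accumulated noise from the direction. Put
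$$N=\|u\|^2/G,\qquad\Psi=\psi(1+N).$$

**Lemma 4.** *We have $\lambda N=O(1)$, and*
$$|\pi|\le C(\sqrt N+s),\qquad\pi^2\le C\phi N+Cs\Psi,\tag{3.11}$$
$$N'=(1-\phi)^2N+2(1-\phi)\pi+\rho+O(s\Psi).\tag{3.12}$$

*Proof.* We apply Lemma 3 repeatedly, using $\phi\ge\delta$. First, (3.10) gives $\|Aw\|\le C\eta\sqrt G/\delta$.

Lemma 1 then gives $e_{k+1}^\top A^2w_k=O(\eta^2G_k)$. The same bound holds for $e_k^\top A^2w_k$, by substituting $w_k=b_{k-1}w_{k-1}+\nu_{k-1}$, or $w_0=-e_0$. Hence
$$\|Aw'\|^2\le b^2\|Aw\|^2+C\eta^2G.$$
Lemma 3 now improves the first bound to $\|Aw\|^2\le C\eta^2G/\delta$. In particular, $d^\top Aw=O(s^2\delta^2G)$.

Next,
$$m_{k+2}^\top w_{k+1}=b_k\,m_{k+1}^\top w_k+m_{k+1}^\top\nu_k+d_{k+1}^\top Aw_{k+1}.$$
By (3.9) and Lemma 3, $m'^\top w=O(s^2\delta G)$. Therefore
$$-m'^\top u=(\pi+O(s^2\delta))G.$$
Cauchy–Schwarz gives (3.11), and so $|p|\le C\sqrt\Psi$.

By (3.2), $u_0=-m_0$ and
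$$u'=bu-m'+pAd.\tag{3.13}$$
Here $\|m'-pAd\|^2=(\rho+O(s\psi))G$, and
$$|p\,u^\top Ad|\le C\sqrt\Psi\cdot s\sqrt{\tau N}\,G\le Cs\Psi G.$$
Squaring (3.13) proves (3.12).

Finally, (3.3) and (3.12) give $\lambda'N'\le(1-\phi+Cs\psi)\lambda N+C\phi$. Lemma 3 yields $\lambda N=O(1)$. □

### 3.4. Summed inequalities

All sums below run over $0\le k<K$. Put
$$S_0=\sum\lambda\phi N,\qquad S_1=\sum\lambda\psi N,\qquad S=\sum\lambda\Psi,\qquad T=S_0+sS+1.$$
Every summand is $O(1)$, so shifting the range by one changes these sums by $O(1)$. We first bound the decrease of the objective in terms of the dissipation $S_0$.

**Lemma 5.** *We have*
$$\log(F_0/F_K)\ge S_0-CsS-C,\qquad S_1\le C\big(T+\sqrt{TS}\big).$$

*Proof.* Subtract (3.7) from (3.12). Since $|(\phi-\rho)\pi|\le C\delta\sqrt\Psi\le Cs\Psi$, this gives
$$(2-\rho)\pi+\tau=(N'-\pi')-(N-\pi)+\phi(2-\phi)N+O(s\Psi).$$
Multiply by $c=2\lambda/(2-\rho)$, and use $c'/c=1+O(s\psi)$ and $\rho\tau=O(s\psi)$. By (3.3),
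$$\log\frac F{F'}\ge\lambda(2\pi+\tau)\ge c'(N'-\pi')-c(N-\pi)+\lambda\phi N-Cs\lambda\Psi .$$
The telescoping terms are $O(1)$, so the first claim follows.

For the second claim, (3.7) gives
$$\lambda\tau N=\lambda N\pi-\lambda'N'\pi'+\pi'(\lambda'N'-\lambda N)+O(\lambda\phi N+s\lambda\Psi).$$
By (3.12),
$$|\lambda'N'-\lambda N|\le C\lambda(\phi N+|\pi|+\rho+s\Psi).$$
By (3.11), $\sum\lambda\pi^2$ and $\sum\lambda\pi'^2$ are $O(T)$. Also, $\sum\lambda\rho^2\le S$. Summation and Cauchy–Schwarz give $\sum\lambda\tau N\le C(T+\sqrt{TS})$. The claim follows from $\psi\le2\phi+\tau$. □

The next lemma controls the feedback from the stiff modes. On average, they can raise the damping much above $\delta$ only if they also cause dissipation.

**Lemma 6.** *We have $\sum\psi\le C\big(\delta K+\sum\psi N+\log(1/\delta)\big)$.*

*Proof.* For each coordinate, define
$$I_i=d_i^2+h_ix_i^2+h_i(1-\pi)x_id_i=(1+O(s))(d_i^2+h_ix_i^2).$$
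Put $\tilde d_i=d_i-h_ix_i-h_i(1-\pi)d_i$. Expanding gives the exact identity
$$\tilde d_i^{\,2}+h_ix_i'^2+h_i(1-\pi)x_i'\tilde d_i=(1+h_i\pi)I_i .$$
By (3.2) and (3.6),
$$d_i'=\tilde d_i-(\phi+O(s\psi))d_i+\nu_i.$$
Moreover, $2\tilde d_i+h_i(1-\pi)x_i'=2d_i+O(s\sqrt{I_i})$ and $\pi'-\pi=O(\psi)$. Hence
$$I_i'\le(1+h_i\pi+Cs\psi)I_i-\phi d_i^2+C\big(|\nu_i|\sqrt{I_i}+\nu_i^2\big).\tag{3.14}$$

To cancel the growth factor $1+h_i\pi$, we use the weighted energy
$$E=\frac1G\sum_ih_ie^{-h_iN/2}I_i,\qquad\delta\le E+\delta\le2\psi .$$
By (3.12), $N'-N=2\pi+O(\Psi)$. Also, $e^{-h_i\pi}(1+h_i\pi)\le1$. By (3.10), the noise terms in (3.14) contribute at most $C(\sqrt{\eta E}+\eta)\le Cs\delta(E+\delta)$. Therefore
$$E'+\delta\le e^{Cs\Psi}\Big[(1+Cs\psi)(E+\delta)-\tfrac12\rho\tau e^{-N}\Big].$$
Take logarithms and use $e^{-N}\ge1-N$ to get
$$\log\frac{E'+\delta}{E+\delta}\le Cs\psi+C\psi N-\frac{\rho\tau}{4\psi}.$$
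Summing,
$$\sum\frac{\rho\tau}\psi\le C\Big(s\sum\psi+\sum\psi N+\log\frac1\delta\Big).\tag{3.15}$$

On the other hand, summing (3.8) and (3.7), and using (3.11), gives
$$\sum\tau\le8\sum\sqrt{\rho\tau}+Cs\sum\psi+C,$$
$$\sum\rho\le\sum\tau+C\sum\psi\sqrt N+Cs\sum\psi+C.$$
It follows that
$$\sum\psi\le\delta K+16\sum\sqrt{\rho\tau}+C\sum\psi\sqrt N+Cs\sum\psi+C.$$
By Young's inequality, $16\sqrt{\rho\tau}+C\psi\sqrt N\le\frac12\psi+O(\rho\tau/\psi+\psi N)$. Insert (3.15) and absorb the multiples of $\sum\psi$ into the left side. □

The last lemma uses strong convexity to show that the dissipation cannot stay small.

**Lemma 7.** *We have $\theta\delta K\le C\big(\sqrt{SS_1}+1\big)$.*

*Proof.* Put $J=-x^\top u/F$. Then $|J|\le\sqrt{\lambda N/\mu}\le C/\sqrt\mu$. By (3.13),
$$F'J'=bFJ+F'-b\,d^\top u+p\pi G.$$
The last term is $O(s^2F')$, and $bF/F'=1+O(\psi)$. By (3.3), $\psi\ge\delta$, and $\mu\le\delta^2$,
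$$\frac{|d^\top u|}F\le C\sqrt{\frac\lambda{s\delta}}\sqrt{\lambda N}\le C\psi\sqrt{\frac{\lambda N}\mu}.$$
Thus $J'-J\ge\frac12-C\psi\sqrt{\lambda N/\mu}$. Sum this inequality, and use Cauchy–Schwarz with $\sum\psi\le S/\theta$:
$$K\le\frac C{\sqrt\mu}\Big(1+\sqrt{SS_1/\theta}\Big).$$
Multiplying by $\theta\delta\le\sqrt{\theta\mu}$ proves the claim. □

### 3.5. The accelerated rate

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every $x_0$, with probability at least $1-\zeta$, Algorithm 1 satisfies*
$$f(x_k)\le C_0\exp\Big(-\frac k{C_0\kappa\delta}\Big)f(x_0)\qquad\text{for all }k\le K.$$
*If $x_0$ is an eigenvector for $\mu$, then on the same event $f(x_k)\ge f(x_0)/4$ for all $k\le\min\{K,\kappa\delta/C_0\}$.*

*Proof.* We bound $\sum\lambda\psi=S-S_1$ by splitting the indices into two groups.

If $\rho\le\frac12$, then $\lambda\le2\theta$ by (3.3). By Lemma 6, $\theta\le\lambda$, and $\theta\log(1/\delta)\le1$, these indices contribute at most $C(\theta\delta K+S_1+1)$.

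If $\rho>\frac12$, then (3.13) gives $\|bu-u'\|\ge\frac12\sqrt G$, so $N+N'\ge1/C$. By (3.5), $\lambda\psi\le C(\lambda\psi N+\lambda'\psi'N')$. These indices contribute at most $C(S_1+1)$.

With Lemma 7, we obtain $S\le C(\sqrt{SS_1}+S_1+1)$, and hence $S\le C(S_1+1)$. Lemma 5 then gives $S\le C(T+\sqrt{TS})$, so
$$S\le CT=C(S_0+sS+1).$$
For small $s$, this yields $S\le C(S_0+1)$. Since $S\ge\theta\delta K$, the first part of Lemma 5 gives, again for small $s$,
$$\log\frac{F_0}{F_K}\ge\frac SC-C\ge\frac{\theta\delta K}C-C.$$
By (3.1), $\theta\delta\ge s^2/(2\kappa\delta)$. The same argument applies to every shorter horizon, which proves the upper bound.

For the lower bound, let $i$ be the coordinate along $x_0$. By Lemma 1 and (3.1), both $|m_i|$ and $|\nu_i|$ are $O(\sqrt{\mu F})$. Apply Lemma 3 to $Z=|d_i|/\sqrt{\mu F}$, using (3.2). Since $F_k\le CF_0$, we get
$$|d_i|\le C\sqrt{\mu F}/\delta\le C\mu\|x_0\|/\delta .$$
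This coordinate therefore keeps at least half its initial size for $\delta/(C\mu)\ge\kappa\delta/C$ steps. □

**Remark 1.** *Since $B\asymp r\kappa\delta^2$, the time scale in Theorem 2 is $\kappa\delta\asymp\sqrt{\kappa B/r}$.*

**Remark 2.** *The compensator enters the proof only through the bound $H_k=O(G_k)$. Both theorems therefore remain true with $H_k=0$, in which case no function values are needed. The acceleration proved here does not come from the tensor correction.*

## 4. A test model

We evaluate the bounds on a power-law spectrum. Let $A$ have eigenvalues $j^{-\beta}$ for $1\le j\le n$, where $0<\beta<3/11$ is fixed. Then $\kappa=n^\beta$.

**Corollary 1.** *(Complexity analysis) Fix $\epsilon\in(0,1/4]$ and let $n\to\infty$. Use the parameters of Assumption 2 with the smallest admissible $\delta$, so that $B\asymp n\kappa^{-2/3}$. From every starting point, with probability tending to one, Algorithm 1 reaches $f(x_k)\le\epsilon f(x_0)$ within $O(\kappa^{2/3}\log(1/\epsilon))$ iterations and $O(n\log(1/\epsilon))$ samples.*

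*Proof.* We have $r\asymp n^{1-\beta}$ and $\operatorname{tr}A^3\asymp n^{1-3\beta}$. Hence $\bar h\asymp1/\kappa$ and $\delta\asymp\kappa^{-1/3}$. Since $r\delta^8\asymp n^{1-11\beta/3}$ grows polynomially, Assumption 2 holds for large $n$ with $\zeta=1/n$ and $K\asymp\kappa^{2/3}\log(1/\epsilon)$. Apply Theorem 2. □

**Table 1.** Iteration counts on the test model from the worst starting point.

| Method | Parameters | Iterations |
|---|---|---|
| SGD (expected loss) | any fixed step, any batch size | $\Omega(\kappa\log(1/\epsilon))$ |
| TSTCG, exact gradients | any | $\Omega(\kappa\log(1/\epsilon))$ |
| TSTCG, $B\asymp n\kappa^{-2/3}$ | Assumption 2 | $O(\kappa^{2/3}\log(1/\epsilon))$ |

The first row follows from $\mathbb Ex_k=(I-\alpha A)^kx_0$ and Jensen's inequality. The second is Theorem 1(i).

The gap also occurs from typical starting points. For $x_0\sim\mathcal N(0,I)$, Chebyshev's inequality gives
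$$\frac{f(x_0)}{\|\nabla f(x_0)\|^2}\asymp\frac{\operatorname{tr}A}{\operatorname{tr}A^2}\asymp\kappa$$
with probability tending to one. The parameters of Corollary 1 satisfy the hypotheses of Theorem 1(ii). Replacing the mini-batch gradients by exact ones, with nothing else changed, therefore raises the cost of a fourfold reduction in the loss from $O(\kappa^{2/3})$ to $\Omega(\kappa)$ iterations.

## 5. Conclusions

With exact gradients and a fixed step, the sufficient descent identity holds TSTCG to the worst-case rate of gradient descent. High-dimensional sampling noise lets the method satisfy the same identity while building up momentum along the true gradient. On the test model, this saves a factor of order $\kappa^{1/3}$ in iterations.

The result is asymptotic. The constants are not optimized, the effective rank must be large, and no numerical experiments were run. In particular, the theorems do not establish the cause of the gains observed in [10], where the parameters and datasets are different. It remains open whether other parameters give an exponent below $2/3$, and whether the acceleration extends to nonquadratic losses.
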